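# Decidability Forces Prior Revision in Markovian Belief Calculi That Ignore Irrelevant Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief evolution handles an observation that follows an action by revising the initial beliefs by the pre-image of the observation. When actions can fail, this rule of *prior revision* appears to be one option among many, since probabilities and ranks also weigh how likely the observation was. In this paper, we prove that the rule is forced by decidability. We allow any representation of epistemic states in which actions are specified state by state and compose associatively, beliefs satisfy some weak coherence postulates, and irrelevant evidence is ignored. If such a calculus departs from prior revision even once, then planning for a belief, over an unbounded horizon and conditional on one final observation, is undecidable in a fixed finite domain. Under a further postulate on progression, the decidable calculi are exactly those that obey the law of belief evolution. We also show that no decidable calculus of this kind can express both a tie and a default while satisfying the AGM preservation postulate.

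## 1. Introduction

We study the beliefs of an agent that performs actions which may not have their usual effects, and then looks at the result. The sequences that concern us have the following form.

$$(InitialState)\cdot(FallibleAction)\cdots(FallibleAction)\cdot(Observation) \tag{1}$$

For infallible deterministic actions, Hunter and Delgrande (2011) argue that the observation should be traced back to the beginning. After the action $A$ and the observation $\alpha$, their *belief evolution* operator replaces the belief state $\kappa$ with

$$(\kappa * \alpha^{-1}(A))\diamond A. \tag{2}$$

Here $\alpha^{-1}(A)$ is the set of states from which $A$ can lead into $\alpha$, the operator $*$ is revision, and $\diamond$ is update. Their paper closes with the problem of treating action histories that may be incorrect.

In that case a surprising observation has two explanations: the initial beliefs were wrong, or an action went wrong. The explanations can be weighed against each other with ranks (Boutilier, 1995; Hunter & Delgrande, 2006) or with probabilities. However, both kinds of numbers make questions about unbounded action sequences undecidable (Paz, 1971; Krob, 1994). One would like a representation that weighs explanations, perhaps only occasionally or only qualitatively, and for which such questions can still be decided. Our goal is to show that, under weak assumptions, there is no such representation.

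### 1.1 Contributions to Existing Research

We work with *belief calculi*. In a belief calculus, an action is determined by what it does in each state, and beliefs obey a few coherence postulates. Epistemic states are otherwise arbitrary. They need not be built from numbers or orderings, and beliefs need not be closed under conjunction.

Our main contribution concerns calculi that satisfy *Irrelevance*, which says that evidence with the same likelihood in every state leaves beliefs unchanged. Theorem 1 shows that such a calculus either obeys prior revision without exception, or has a finite domain with an undecidable planning problem. Versions of the undecidability theorems for probabilities and for ranks are special cases. To our knowledge, earlier proofs all depend on a particular arithmetic. Theorem 2 gives a weaker conclusion that does not need Irrelevance.

As a second contribution, we characterize belief evolution. Among calculi satisfying Irrelevance and a postulate of *Progression*, the decidable ones are exactly those that obey a direct generalization of (2) (Theorem 3). We exhibit such a calculus, based on orderings, for which plan existence is PSPACE-complete.

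The third contribution is to identify what decidability costs when a calculus can express a tie and a default. Under Irrelevance, the preservation postulate of AGM revision must fail. If Progression holds as well, then an agent that does not keep its history needs a number of bits exponential in the number of states.

## 2. Preliminaries

### 2.1 Motivating Example

We use a fallible version of Hunter and Delgrande's extended litmus paper problem. An agent believes that it holds litmus paper, but it admits that the paper might be plain. Dipping litmus paper in a beaker normally changes its colour, although a dip occasionally misses the liquid. The agent dips $n$ times and then sees that the paper is white.

An agent that uses ranks might give rank $r$ to plain paper and rank 1 to each miss. It continues to believe that the paper is litmus just in case $n<r$. An agent that uses prior revision only asks which initial states *could* have produced white paper. Since all of them could, it keeps its initial belief and blames the dips.

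The second agent is stubborn. The question is whether this stubbornness can be relaxed without losing decidability.

### 2.2 Belief Calculi

Suppose that we are given the following for all finite sets $S$ and $S'$ of states.

1. A set $T(S)$ of *epistemic states*, with an element $\delta_s$ for each $s\in S$ that represents certainty of $s$.
2. An *update* $t\diamond k\in T(S')$ for each $t\in T(S)$ and each function $k:S\to T(S')$. We call $k$ an *event*.
3. A family $Bel(t)\subseteq 2^S$ of *beliefs* for each $t\in T(S)$.

We identify a function $f:S\to S'$ with the event $s\mapsto\delta_{f(s)}$. We require that $T(\emptyset)$ have exactly one element. Its update by the empty event is an element $0\in T(S)$, the result of an impossible history. The observation $\alpha\subseteq S$ is the event that sends $s$ to $\delta_s$ if $s\in\alpha$, and to $0$ otherwise. We write $t*\alpha$ for the update by this event and $\tilde\alpha$ for the complement of $\alpha$. Operators associate to the left.

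Let $\mathcal L=T(\{\bullet\})$ and $1=\delta_\bullet$. The elements of $\mathcal L$ are called *likelihoods*. The likelihood of $t$ is $\|t\|=t\diamond(s\mapsto 1)$. Informally, this is what remains of $t$ if the agent forgets everything except how plausible its observations were. We say that $t$ is *proper* if $\|t\|=1$. An *action* is an event whose values are all proper.

**Definition 1** *A belief calculus is a structure as above that satisfies the following postulates.*

**Calculus Postulates**

[C1] $\delta_s\diamond k=k(s)$, $\;t\diamond(s\mapsto\delta_s)=t$, and $(t\diamond k)\diamond l=t\diamond(s\mapsto k(s)\diamond l)$.

[C2] For each $t\in T(S)$ there is a proper $\hat t\in T(S\cup\{\bot\})$ with $\hat t\diamond\pi=t$. Here $\bot$ is a new state, $\pi(\bot)=0$, and $\pi(s)=\delta_s$ for $s\in S$.

[C3] If $t*\alpha=0$, then $t*\tilde\alpha=t$.

[C4] $Bel(0)=\emptyset$, and $S\in Bel(t)$ for every non-zero $t\in T(S)$.

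[C5] For every function $f$, $\;\phi\in Bel(t\diamond f)$ if and only if $f^{-1}(\phi)\in Bel(t)$.

[C6] If $\phi\subseteq\alpha$ and $\phi\in Bel(t)$, then $\phi\in Bel(t*\alpha)$. If $\tilde\phi\subseteq\alpha$ and $\phi\in Bel(t*\alpha)$, then $\phi\in Bel(t)$.

C1 is our Markov assumption. It says that two successive events form a single event, again specified state by state. These are the familiar monad laws (Moggi, 1991). C2 says that every epistemic state can be reached from a proper one by an observation, and C3 says that excluding impossible states has no effect. C4 and C5 say that possible histories support the trivial belief and that deterministic actions act on beliefs in the usual way. By C6, excluding counterexamples to $\phi$ cannot destroy belief in $\phi$, and excluding instances of $\phi$ cannot create it.

**Example** Let $D$ be a partially ordered commutative semiring with least element $0$ and monotone operations. Let $T(S)$ consist of the vectors $t\in D^S$ such that $\sum_s t_s+r=1$ for some $r\in D$, and let update be matrix multiplication. The agent believes $\phi$ if $\sum_{s\in\phi}t_s>\sum_{s\notin\phi}t_s$. This is a belief calculus, in the style of the Markovian plausibility measures of Friedman and Halpern (1996). Its instances include probabilities, the ranking functions of Spohn (1988), and possibility measures with max and min. For probabilities, we may replace the implicit threshold $1/2$ by any threshold in $(0,1)$.

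We need some further notation. For $g\in\mathcal L$, let $gt=g\diamond(\bullet\mapsto t)$. By C1, this product makes $\mathcal L$ a monoid with identity $1$ and zero $0$. For $m:S\to\mathcal L$, define

$$t[m]=t\diamond(s\mapsto m(s)\delta_s).$$

For $c\in T(\{x,y\})$, let $c(t_1,t_2)=c\diamond(x\mapsto t_1,\,y\mapsto t_2)$ and $c[g,g']=c(g\delta_x,g'\delta_y)$. The following identities are instances of C1, and we use them without comment.

$$0\diamond k=0,\qquad t\diamond(s\mapsto 0)=0,\qquad t\diamond(s\mapsto t')=\|t\|\,t',$$
$$c(t,0)=c(1,0)\,t,\qquad c(0,t)=c(0,1)\,t,$$
$$t[m][m']=t[mm'],\qquad (t\diamond f)[m]=t[m\circ f]\diamond f.$$

By C4 and C5, $\|t\|=0$ just in case $t=0$, and $\alpha\in Bel(t*\alpha)$ whenever $t*\alpha\neq0$. The empty set is never believed, by C4 and C6 with $\phi=\alpha=\emptyset$.

### 2.3 Planning

**Definition 2** *A domain consists of a finite set $S$, a proper $t_0\in T(S)$, finitely many actions $S\to T(S)$, and sets $\phi\subseteq\alpha\subseteq S$. A plan is a sequence $\bar A$ of these actions such that $\phi\in Bel(t_0\diamond\bar A*\alpha)$. The planning problem of the domain is to determine whether a given sequence of actions can be extended to a plan. A calculus is decidable if every domain has a decidable planning problem.*

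Thus a plan is an experiment in which the outcome $\alpha$ would convince the agent of $\phi$. The input to the problem is a string of action names, so no encoding of epistemic states is involved. This is a weak notion of decidability, since the algorithm may depend on the domain.

**Observation 1** *Allowing improper initial states, and events in place of actions, does not change the sets of plans that domains can define.*

**Proof** Add a state $\bot$ and replace $t_0$ with $\hat t_0$. Replace each event $k$ with the action $A$ given by $A(s)=\widehat{k(s)}$ and $A(\bot)=\delta_\bot$. Then $A$ followed by $\pi$ equals $\pi$ followed by $k$, so $\hat t_0\diamond\bar A\diamond\pi=t_0\diamond\bar k$. Hence, for every $\alpha\subseteq S$, the epistemic state $\hat t_0\diamond\bar A*\alpha$ is the image of $t_0\diamond\bar k*\alpha$ under the inclusion map. By C5, the two have the same beliefs among the subsets of $S$. $\square$

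## 3. Observations Following Fallible Actions

### 3.1 Interaction Properties

Suppose that an agent in epistemic state $t$ performs $A$ and observes $\alpha$. To find its beliefs about the *initial* state, we let $A$ record that state in an extra coordinate, we observe $\alpha$, and we project onto the record. By C1, the result is $t[m]$ with $m(s)=\|A(s)*\alpha\|$. By C2, every function $m$ arises in this way. The states with $m(s)\ne0$ are those from which $A$ can lead into $\alpha$, so they form the pre-image $\alpha^{-1}(A)$.

We consider three properties, each understood to hold for all $t$, $m$, $k$ and $\phi$.

**Prior Revision.** $Bel(t[m])=Bel(t*\{s\mid m(s)\neq0\})$.

**Irrelevance.** If $m$ is constant and non-zero, then $Bel(t[m])=Bel(t)$.

**Progression.** $\phi\in Bel(t\diamond k)$ if and only if $\{s\mid\phi\in Bel(k(s))\}\in Bel(t[s\mapsto\|k(s)\|])$.

Prior Revision is the first step of (2). It says that an observation bears on the past only through its pre-image. Irrelevance is a very special case. It says, for example, that watching a coin toss does not change the agent's opinion of the litmus paper. Probabilities and ranks satisfy Irrelevance but not Prior Revision. More generally, a semiring calculus satisfies Irrelevance if multiplication by a non-zero element preserves and reflects the strict order.

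Progression is the second step of (2). The agent believes $\phi$ just in case it believes, with hindsight, that it started in a state from which $\phi$ was to be expected. Ranks satisfy Progression, but probabilities with a threshold do not. We will not use this property until §5.

### 3.2 Comparing Likelihoods

A calculus does not come with an ordering or a sum on likelihoods. However, we can define an ordering by asking when one likelihood is part of another.

**Definition 3** *Write $g\sqsubseteq g'$ if there is some $c\in T(\{x,y\})$ with $c(1,0)=g$ and $c(1,1)=g'$. Let $\le$ be the transitive closure of $\sqsubseteq$.*

**Proposition 1** *The following hold in every belief calculus.*

1. *The relation $\le$ is a pre-order, and $0\le g\le1$ for all $g\in\mathcal L$.*
2. *If $m\le m'$ pointwise, then $t\diamond m\le t\diamond m'$. The product on $\mathcal L$ is monotone in both arguments.*
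3. *Suppose that $m\le m'$ on $\phi$ and $m'\le m$ on $\tilde\phi$. If $\phi\in Bel(t[m])$, then $\phi\in Bel(t[m'])$.*

**Proof** For part 1, the states $g\delta_x$ and $g\delta_y$ witness $g\sqsubseteq g$ and $0\sqsubseteq g$. The state $\hat g$ of C2 witnesses $g\sqsubseteq1$.

For part 2, if $c_s$ witnesses $m(s)\sqsubseteq m'(s)$ for each $s$, then $t\diamond(s\mapsto c_s)$ witnesses $t\diamond m\sqsubseteq t\diamond m'$. The first claim follows by chaining such steps. Monotonicity of the product in its right argument is the case $S=\{\bullet\}$. For the left argument, if $c$ witnesses $g\sqsubseteq g'$, then $c[h,h]$ witnesses $gh\sqsubseteq g'h$.

For part 3, it suffices to change one value by one step of $\sqsubseteq$. Let $m^-$ and $m^+$ agree except at $s$, where $m^-(s)=c(1,0)$ and $m^+(s)=c(1,1)$. Add a copy $s'$ of $s$, and let $f:S\cup\{s'\}\to S$ identify $s'$ with $s$. Let $v$ be the update of $t$ by the event that sends $s$ to $c(\delta_s,\delta_{s'})$ and every other state $r$ to $m^-(r)\delta_r$. Then

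$$v\diamond f=t[m^+],\qquad (v*S)\diamond f=t[m^-].$$

If $s\in\phi$, then the complement of $f^{-1}(\phi)$ is contained in $S$. By C5 and the second half of C6, belief in $\phi$ passes from $t[m^-]$ to $t[m^+]$. If $s\notin\phi$, then $f^{-1}(\phi)\subseteq S$. By C5 and the first half of C6, belief in $\phi$ passes from $t[m^+]$ to $t[m^-]$. $\square$

In particular, a product of likelihoods lies below each of its factors.

**Definition 4** *A likelihood $h$ is small if there is some $p\in T(\{x,y\})$ with $h\le p(1,0)$ and $h\le p(0,1)$.*

For probabilities, this means that $h\le1/2$. If $p$ witnesses that $h$ is small, then Proposition 1 gives the following bounds.

$$hg_1\le p(g_1,g_2),\qquad hg_2\le p(g_1,g_2),\qquad g_1,g_2\le g\ \Rightarrow\ p(g_1,g_2)\le g. \tag{3}$$

Indeed, $hg_1\le p(1,0)g_1=p(g_1,0)\le p(g_1,g_2)$, the second bound is symmetric, and $p(g,g)=\|p\|g\le g$. Informally, $p$ computes a maximum up to a factor $h$. This is all that we will know about the way a calculus combines alternatives.

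## 4. The Necessity of Prior Revision

The proof has three steps. We first turn a single failure of Prior Revision into a device that compares integers. We then show how to check computations when every branching step may lose some weight. Finally, we use (3) to run these checks inside the calculus.

### 4.1 Comparing Integers

For $c\in T(\{x,y\})$, write $R_c(g,g')$ to mean that $\{x\}\in Bel(c[g,g'])$. By Proposition 1, this relation is preserved when $g$ increases or $g'$ decreases.

**Proposition 2** *Suppose that Irrelevance holds and Prior Revision fails. Then there are $c\in T(\{x,y\})$ and a small likelihood $h$ such that, for all $i,j\ge0$,*

$$R_c(h^i,h^j)\iff i\le j.$$

**Proof** Irrelevance has two immediate consequences. First, a product of non-zero likelihoods is non-zero, because $Bel(gg')=Bel(g)\ne\emptyset$. Second, the truth of $R_c$ is unchanged if both arguments are multiplied on the right by the same non-zero likelihood.

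Let $t$ and $m$ violate Prior Revision. Replace $t$ with $t*\{s\mid m(s)\ne0\}$, and then replace each zero value of $m$ with $1$. This does not change $t[m]$. Now $m$ is nowhere zero, and some $\phi$ belongs to exactly one of $Bel(t)$ and $Bel(t[m])$. Let $g\neq0$ be the product of the values of $m$, in any order, so that $g\le m(s)\le1$ for all $s$. Let $d$ be the image of $t$ under the function that sends $\phi$ to $x$ and $\tilde\phi$ to $y$.

We claim that there is a $c$ such that $R_c(1,1)$ holds and $R_c(g,1)$ fails. There are two cases, and each uses C5 and Proposition 1(3).

1. If $\phi\in Bel(t)\setminus Bel(t[m])$, then $R_d(1,1)$ holds and $R_d(g,1)$ fails. Take $c=d$.
2. If $\phi\in Bel(t[m])\setminus Bel(t)$, then $R_d(1,g)$ holds and $R_d(1,1)$ fails. So $R_d(g,g)$ fails as well. Take $c=d[1,g]$.

Let $\lambda=c(1,0)$ and $\mu=c(0,1)$. Since $R_c(1,0)$ holds, the state $c[1,0]=\lambda\delta_x$ is non-zero, so $\lambda\ne0$. If $\mu=0$, then $c*\{y\}=0$, and so $c=c*\{x\}$ by C3. Then $R_c$ does not depend on its second argument, and $R_c(g,1)$ is equivalent to $R_c(g,g)$ and hence to $R_c(1,1)$. This is a contradiction, so $\mu\neq0$.

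Put $h=g\lambda\mu$, which is non-zero and small. If $i\le j$, then $R_c(h^i,h^i)$ holds and $h^j\le h^i$, so $R_c(h^i,h^j)$ holds. If $i>j$, then $R_c(h^i,h^j)$ is equivalent to $R_c(h^{i-j},1)$. This fails because $h^{i-j}\le g$. $\square$

### 4.2 Checking Computations with Imprecise Weights

By an *automaton* we mean a finite automaton with one initial state, a set of accepting states, integer weights on transitions, and at most two transitions for each state and letter. A step at which two transitions are available is a *fork*. For a run $\rho$, let $wt(\rho)$ be its total weight and let $fk(\rho)$ be its number of forks.

It is known that the runs of an automaton can be used to detect errors in a computation of a counter machine (Almagor, Boker, & Kupferman, 2022; Daviaud et al., 2021). We need more, because (3) may lose a factor $h$ at every fork. The evidence of an error must outweigh the number of forks used to find it.

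**Proposition 3** *There are an automaton, an undecidable set $H\subseteq\mathbb N$, and a computable sequence of words $w_0,w_1,\dots$ with the following properties.*

1. *If $M\in H$, then $w_M$ has an extension on which every accepting run satisfies $wt(\rho)\ge0$.*
2. *If $M\notin H$, then every extension of $w_M$ has an accepting run with $wt(\rho)+fk(\rho)\le-3$.*

**Proof** There is a counter machine for which it is undecidable whether it halts from counter values $(M,0,\dots,0)$ (Minsky, 1967). Let $H$ be the set of those $M$ for which it halts. We view the machine as a finite graph. Each edge $\tau$ adds $d_r(\tau)\in\{-1,0,1\}$ to counter $r$. Some edges are zero tests, and these change no counter. We add a new start vertex, with a loop *load* that increments the first counter and an edge to the old start vertex that does nothing.

For a path $\tau_1\dots\tau_n$ from the start to the halting vertex, put $\gamma_r(i)=\sum_{j\le i}d_r(\tau_j)$. The path is *valid* if $\gamma_r(i)\ge0$ always, with equality whenever $\tau_i$ tests counter $r$ for zero. Thus $M\in H$ just in case there is a valid path with exactly $M$ loads.

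The automaton will choose among a fixed number $D$ of checks. Let $w_M=\mathtt s^D\mathtt a^M\#$. We call an extension of $w_M$ *well-formed* if it has the form

$$w_M\ \mathtt u^{U}\ \tau_1\mathtt u^{U_1}\mathtt v^{V_1}\ \cdots\ \tau_n\mathtt u^{U_n}\mathtt v^{V_n},$$

where $\tau_1\dots\tau_n$ is a path from the start to the halting vertex. This is a regular condition, and it implies $n\ge1$. Informally, $U$ is the unit in which counters are measured, each $U_i$ is a copy of that unit, and the $V_i$ force the unit to be large.

Each check is an automaton that ignores $\mathtt s$. We refer to the weight of a run of a check as its *score*. One check is deterministic, accepts the extensions that are not well-formed, and has score $-1$. On a well-formed word, the accepting runs of the other checks have the following scores, with a separate check for each sign and each counter.

- (a) $\pm(M-\text{number of loads})$.
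- (b) $U-\sum_iV_i$.
- (c) $\pm(U_i-U)$, for a chosen $i$.
- (d) $V_i-4n$, for a chosen $i$.
- (e) $\sum_{j\le i}d_r(\tau_j)U_j$, for a chosen $i$.
- (f) $-\sum_{j\le i}d_r(\tau_j)U_j$, for a chosen $i$ such that $\tau_i$ tests counter $r$ for zero.

Checks (a) and (b) are deterministic. The others fork only on reading an edge, in order to decide whether it is the chosen one, so they fork at most $n$ times. Check (d) obtains the term $-4n$ by charging $-4$ at every edge of the word. Checks (e) and (f) need only remember the most recent edge.

The full automaton uses the $j$th letter $\mathtt s$ to enter the $j$th check or to keep waiting. Its weights are those of the checks multiplied by $D+3$. Call an accepting run *critical* if its score is less than $-b$, where $b$ is its number of forks inside the check. A critical run satisfies

$$wt(\rho)+fk(\rho)\le-(D+3)(b+1)+D+b\le-3.$$

Suppose that $M\in H$. Take a valid path with $M$ loads, and put $V_i=4n$ and $U=U_i=4n^2$. Every accepting run has a non-negative score, which proves part 1.

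For part 2, suppose that some extension of $w_M$ has no critical run. We show that $M\in H$. The extension is well-formed, and by (a) its path has $M$ loads. By (d), every $V_i$ is at least $3n$, so $U\ge3n^2$ by (b). By (c), $|U_j-U|\le n$ for all $j$. Therefore

$$\Big|\sum_{j\le i}d_r(\tau_j)U_j-\gamma_r(i)\,U\Big|\le n^2.$$

If $\gamma_r(i)\le-1$, then a run of (e) has score at most $-3n^2+n^2<-n$, and it is critical. If $\gamma_r(i)\ge1$ at a zero test of counter $r$, then the same is true of a run of (f). Hence the path is valid. $\square$

### 4.3 Simulating the Checks

Let the automaton of Proposition 3 have states $Q$, initial state $q_0$, and accepting states $F$. For use in §4.4, we add an *idle* letter that labels a loop of weight $0$ at every state. This does not affect Proposition 3. Let $C\ge1$ be an integer bound on the absolute values of the weights. Put $C_\sigma=1$ for the idle letter and $C_\sigma=C$ for every other letter. Let $N(w)$ be the sum of $C_\sigma$ over the letters of $w$.

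Fix a belief calculus and a small likelihood $h$ with witness $p$. For each letter $\sigma$, define an event $k_\sigma$ on $Q$ according to the $\sigma$-transitions that leave $q$:

$$k_\sigma(q)=\begin{cases}0&\text{if there is none,}\\ h^{C_\sigma+\omega_1}\delta_{q_1}&\text{if there is one,}\\ p\big(h^{C_\sigma+\omega_1}\delta_{q_1},\,h^{C_\sigma+\omega_2}\delta_{q_2}\big)&\text{if there are two.}\end{cases}$$

Here $q_i$ and $\omega_i$ are the targets and weights of the transitions. All exponents are non-negative. Let $k_w$ be the composite event for the word $w$, and put $\ell(q,w)=\|\delta_q\diamond k_w*F\|$.

**Proposition 4** *If $M\in H$, then some extension $w$ of $w_M$ satisfies $\ell(q_0,w)\le h^{N(w)}$. If $M\notin H$, then every extension $w$ of $w_M$ satisfies $N(w)\ge3$ and $\ell(q_0,w)\ge h^{N(w)-3}$.*

**Proof** We prove the following by induction on the length of $w$, for all $q$.

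1. If there is no accepting run on $w$ from $q$, then $\ell(q,w)=0$. Otherwise $\ell(q,w)\le h^{N(w)+\omega}$, where $\omega$ is the least weight of such a run.
2. Every accepting run $\rho$ on $w$ from $q$ satisfies $\ell(q,w)\ge h^{N(w)+wt(\rho)+fk(\rho)}$.

For the empty word, $\ell$ is $1$ on $F$ and $0$ elsewhere. For a word $\sigma w$, put $g_i=h^{C_\sigma+\omega_i}\ell(q_i,w)$. By C1, $\ell(q,\sigma w)$ is $0$, $g_1$ or $p(g_1,g_2)$ in the three cases defining $k_\sigma$. In the first two cases, the claims follow from the induction hypothesis and the monotonicity of the product.

In the third case, if there is no accepting run, then $g_1=g_2=0$ and $p(0,0)=0$. Otherwise both $g_i$ lie below $h^{N(\sigma w)+\omega}$, and claim 1 follows from the last bound in (3). An accepting run that starts with the $i$th transition has one more fork than its remainder. So claim 2 follows from the bound $p(g_1,g_2)\ge hg_i$.

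The result now follows from Proposition 3, since $N(w)+wt(\rho)\geq 0$ for every run. $\square$

We can now prove the main result.

**Theorem 1** *Every decidable belief calculus that satisfies Irrelevance satisfies Prior Revision.*

**Proof** Suppose that Irrelevance holds and Prior Revision fails. Take $c$ and $h$ from Proposition 2. Let $S=Q\cup\{x\}$, where $x$ is new, and extend the events above by $k_\sigma(x)=h^{C_\sigma}\delta_x$. Put

$$t_0=c(\delta_x,\delta_{q_0}),\qquad\alpha=F\cup\{x\},\qquad\phi=\{x\}.$$

By Observation 1, we may treat these data as a domain.

The events never lead from $Q$ to $x$. Hence the image of $t_0\diamond k_w*\alpha$ under the function that fixes $x$ and sends $Q$ to $y$ is $c[h^{N(w)},\ell(q_0,w)]$. By C5, the word $w$ is a plan just in case

$$R_c\big(h^{N(w)},\ell(q_0,w)\big).$$

If $M\in H$, then some extension $w$ of $w_M$ has $\ell(q_0,w)\le h^{N(w)}$. It is a plan, because $R_c(h^{N(w)},h^{N(w)})$ holds. If $M\notin H$, then every extension $w$ has $\ell(q_0,w)\ge h^{N(w)-3}$. It is not a plan, because $R_c(h^{N(w)},h^{N(w)-3})$ fails. So $w_M$ can be extended to a plan if and only if $M\in H$, and the planning problem of this domain is undecidable. $\square$

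**Example** Consider an agent in the litmus paper problem that regards white paper as a possible outcome of dipping, whatever the initial state. Suppose that some number of dips without a change of colour would make it give up its belief that the paper is litmus. This one reaction violates Prior Revision. Hence any calculus that satisfies Irrelevance and models this agent is undecidable.

Similarly, take any semiring calculus that satisfies Irrelevance and has an epistemic state $(d,d')$ with $d>d'>0$. The likelihoods $(d',d)$ destroy belief in the first state. So the calculus is undecidable, whether its order is total or partial.

### 4.4 Dropping Irrelevance

Irrelevance cannot be omitted from Theorem 1. Possibility measures with max and min violate Prior Revision, yet each domain has only finitely many reachable epistemic states. In that calculus, repeating an unlikely outcome does not make it any less likely.

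We show that a saturation of this kind is necessary if slightly richer goals are allowed. A *two-sided domain* has a second observation $\alpha'\supseteq\phi$. Its plans must also satisfy $\phi\notin Bel(t_0\diamond\bar A*\alpha')$. Observation 1 holds for these domains with the same proof.

**Theorem 2** *Suppose that every two-sided domain of a belief calculus has a decidable planning problem. Then for every epistemic state $t$ and every small $h$, there is an $n$ such that $Bel(t[m])$ is the same for all $m$ with values in $\{h^i\mid i\ge n\}$.*

**Proof** It suffices to show, for each $c\in T(\{x,y\})$, that $R_c(h^i,h^j)$ has a constant truth value for all sufficiently large $i$ and $j$. To see this, let $c$ be the image of $t$ under the function that sends $\phi$ to $x$ and $\tilde\phi$ to $y$. If the exponents in $m$ lie between $n$ and $n'$, then Proposition 1(3) gives

$$R_c(h^{n'},h^n)\ \Rightarrow\ \phi\in Bel(t[m])\ \Rightarrow\ R_c(h^n,h^{n'}).$$

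There are only finitely many sets $\phi$, so a single $n$ serves for all of them.

Suppose, then, that $R_c(h^i,h^j)$ takes both truth values on $i,j\ge n$ for every $n$. By monotonicity, for each $i$ there is a least $j$ for which it holds. Call this number $f(i)$. The function $f$ is unbounded.

Let $p$ witness that $h$ is small. Take the state set $Q\cup\{x,z\}$, and put

$$t_0=c\big(\delta_x,\ p(h^2\delta_{q_0},\delta_z)\big),\quad \alpha=F\cup\{x\},\quad\alpha'=\{x,z\},\quad\phi=\{x\}.$$

Extend the events of §4.3 on $Q$ by $k_\sigma(x)=\delta_x$ and $k_\sigma(z)=h^{C_\sigma}\delta_z$. Add one further event that sends $x$ to $h\delta_x$ and fixes all other states. Consider a sequence with $I$ occurrences of this event, whose other events spell the word $w$, and put $N=N(w)$. It is a plan just in case $R_c(h^I,g)$ holds and $R_c(h^I,g')$ fails, where

$$g=p(1,0)\,h^2\,\ell(q_0,w),\qquad g'=p(0,1)\,h^N.$$

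If $M\notin H$ and $w$ extends $w_M$, then Proposition 4 gives $g\ge h^N\ge g'$. So the sequence is not a plan.

If $M\in H$, take an extension as in Proposition 3(1). Choose $I$ so large that, after appending idle letters, we have $N+2=f(I)$. All accepting runs still have non-negative weight, so $\ell(q_0,w)\le h^N$ by the proof of Proposition 4. Then $g\le h^{f(I)}$ and $g'\ge h^{f(I)-1}$, and appending $I$ copies of the further event gives a plan.

Hence $w_M$ can be extended to a plan just in case $M\in H$, which is a contradiction. $\square$

Note that the reduction never evaluates $f$, so $f$ need not be computable.

## 5. Belief Evolution with Fallible Actions

### 5.1 Characterizing the Decidable Calculi

Combining Prior Revision with Progression gives the following law, for all $t$, $k$ and $\phi$.

**Evolution.** $\phi\in Bel(t\diamond k)$ if and only if $\{s\mid\phi\in Bel(k(s))\}\in Bel(t*\{s\mid k(s)\neq0\})$.

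The law is easiest to read when the beliefs of each non-zero $t$ are the supersets of a set $\kappa(t)$. If $\alpha$ is possible after $A$, then taking $k(s)=A(s)*\alpha$ gives

$$\kappa(t\diamond A*\alpha)=\bigcup\big\{\kappa(A(s)*\alpha)\ \big|\ s\in\kappa(t*\alpha^{-1}(A))\big\}. \tag{4}$$

For a deterministic action, this is exactly (2).

**Theorem 3** *For a belief calculus that satisfies Irrelevance and Progression, the following are equivalent.*

1. *The calculus is decidable.*
2. *The calculus satisfies Evolution.*
3. *In every domain, the set of plans is a regular language.*

**Proof** If the calculus is decidable, then it satisfies Prior Revision by Theorem 1. Since $\|k(s)\|\ne0$ just in case $k(s)\ne0$, Progression becomes Evolution.

Suppose that Evolution holds. Define the *regression* of a pair $\phi\subseteq\alpha$ through an action $A$ to be the pair

$$\phi'=\{s\mid\phi\in Bel(A(s)*\alpha)\},\qquad\alpha'=\{s\mid A(s)*\alpha\ne0\}.$$

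Then $\phi'\subseteq\alpha'$ by C4. For every $t$, Evolution gives

$$\phi\in Bel(t\diamond A*\alpha)\iff\phi'\in Bel(t*\alpha').$$

So we can test a sequence by regressing the goal through its actions from last to first, and then consulting $t_0$. There are $3^{|S|}$ pairs. Hence a finite automaton recognizes the reversed plans, and the set of plans is regular.

Finally, the prefixes of a regular language form a regular language, so condition 3 implies condition 1. $\square$

### 5.2 Defining Belief Evolution Through Orderings

We now show that Evolution can be satisfied by a calculus that contains all total pre-orders, both as initial states and as descriptions of action outcomes.

Let $\Lambda$ be a non-empty finite set of finite lists over $S$, all with the same set of entries. For $\alpha\subseteq S$, let $\min_\Lambda(\alpha)$ be the set of states that occur as the first $\alpha$-entry of some list in $\Lambda$. The functions of this form are the path-independent choice functions (Aizerman & Malishevski, 1981; Danilov & Koshevoy, 2005). A total pre-order is represented by the set of its linear refinements.

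**Definition 5** *The epistemic states of the ordering calculus are the functions $\min_\Lambda$. We write $\min_t$ for the function $t$. The state $\delta_s$ is given by the single list $\langle s\rangle$, and*

$$\min\nolimits_{t\diamond k}(\alpha)=\bigcup\big\{\min\nolimits_{k(s)}(\alpha)\ \big|\ s\in\min\nolimits_t(\{r\mid\min\nolimits_{k(r)}(\alpha)\ne\emptyset\})\big\}.$$

*The agent believes $\phi$ if $\emptyset\ne\min_t(S)\subseteq\phi$.*

**Proposition 5** *The ordering calculus is a belief calculus that satisfies Irrelevance, Progression and Evolution. When epistemic states are given as explicit sets of lists, deciding whether a given domain has a plan is PSPACE-complete.*

**Proof** The update is again an epistemic state. It is represented by all lists obtained from a list for $t$ by replacing each entry $s$ with a list for $k(s)$.

The two unit laws in C1 are immediate. For associativity, fix $\alpha$ and put

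$$\beta=\{s'\mid\min\nolimits_{l(s')}(\alpha)\ne\emptyset\},\qquad\gamma=\{s\mid\min\nolimits_{k(s)}(\beta)\ne\emptyset\}.$$

Note that $s\in\gamma$ just in case $\min_{k(s)\diamond l}(\alpha)\neq\emptyset$. So both sides of the associative law select the union of the sets $\min_{l(s')}(\alpha)$ over all $s\in\min_t(\gamma)$ and $s'\in\min_{k(s)}(\beta)$.

The state $0$ is given by the empty list, and observing $\alpha$ deletes the entries outside $\alpha$. A set $\phi$ is believed just in case every list begins with an entry in $\phi$. Postulates C3–C6 follow from this description. We have $\mathcal L=\{0,1\}$, so every non-zero state is proper. For C2, take $\hat t$ to have the same lists as $t$ if $t\neq 0$, and take $\hat0=\delta_\bot$. Since $\mathcal L=\{0,1\}$, we also have $t[m]=t*\{s\mid m(s)\ne0\}$. Hence Irrelevance holds, and Progression coincides with Evolution, which holds by definition.

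Regression takes polynomial time on explicit lists. A plan can be guessed backwards while storing only the current pair, so plan existence is in $\mathrm{NPSPACE}=\mathrm{PSPACE}$. For hardness, we use the fact that non-emptiness of an intersection of deterministic finite automata is PSPACE-hard (Kozen, 1977). Take the disjoint union of the automata, with the letters as actions. Let $t_0$ consist of lists of all the start states, with one list beginning with each. Let $\alpha=S$, and let $\phi$ be the set of accepting states. The plans are exactly the words that all of the automata accept. $\square$

### 5.3 The Cost of Decidability

**Definition 6** *A tie is a proper $u\in T(\{x,y\})$ in which neither $\{x\}$ nor $\{y\}$ is believed. A default is a proper $e\in T(\{x,y\})$ in which $\{x\}$ is believed although $e*\{y\}\neq0$.*

A coin toss produces a tie, and a fallible dip produces a default. We consider the following postulate of Alchourrón, Gärdenfors and Makinson (1985), which underlies property P4 of Hunter and Delgrande.

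**Preservation.** If $\phi\in Bel(t)$ and $\tilde\alpha\notin Bel(t)$, then $\phi\in Bel(t*\alpha)$.

**Proposition 6** *A belief calculus that satisfies Irrelevance and Preservation, and that contains a tie and a default, is undecidable.*

**Proof** Otherwise Prior Revision holds, by Theorem 1. Let $u$ be a tie and let $e$ be a default. The likelihoods $\lambda=e(1,0)$ and $\mu=e(0,1)$ are non-zero, the first by C4 and C6 and the second by definition. Hence

$$Bel(u[\lambda,\lambda])=Bel(u[\mu,\lambda])=Bel(u).$$

On four states, define $t=u\big(e(\delta_a,\delta_{a'}),\,e(\delta_b,\delta_{b'})\big)$. Sending $a,b$ to $x$ and $a',b'$ to $y$ turns $t$ into $u(e,e)=e$. So $\{a,b\}\in Bel(t)$.

The state $t*\{a,b\}$ is a renamed copy of $u[\lambda,\lambda]$, so $\{a\}$ is not believed in it. By C6, $\{a\}\notin Bel(t)$. Preservation now gives $\{a,b\}\in Bel(t*\{a',b,b'\})$. Observing $\{a,a',b\}$ and applying C6, we obtain $\{a,b\}\in Bel(t*\{a',b\})$. But $t*\{a',b\}$ is the image of $u[\mu,\lambda]$ under $x\mapsto a'$ and $y\mapsto b$. So $\{y\}\in Bel(u)$, which is a contradiction. $\square$

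Both the tie and the default are needed. The states of the ordering calculus given by single lists form a decidable calculus with Preservation and no tie. The states of the form $\min(\alpha)=\alpha\cap\beta$ form one with no default.

For deterministic actions, Hunter and Delgrande show that belief evolution can also be computed forwards, by shifting a single pre-order on states. For fallible actions, no forward representation of comparable size exists.

**Proposition 7** *Suppose that a decidable belief calculus satisfies Irrelevance and Progression, and contains a tie and a default. For every $n\ge2$, there are a proper initial state and $n+1$ actions on $n+3$ states with the following property. An agent that reads an action sequence once, and can then answer every query $\phi\in Bel(t_0\diamond\bar A*\alpha)$, needs at least $2^{\binom n{\lfloor n/2\rfloor}}-1$ memory states.*

**Proof** By Theorem 3, Evolution holds. Given $\phi\subseteq\alpha$, call $t$ *void* if $t*\alpha=0$, *positive* if $\phi\in Bel(t*\alpha)$, and *negative* otherwise. Both outcomes of a default $e$ are possible. The same is true of a tie $u$, since by C3 one outcome would otherwise be believed. So Evolution gives three rules.

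1. If one argument of $u(t_1,t_2)$ or $e(t_1,t_2)$ is void, then the result has the status of the other.
2. If neither argument is void, then $u(t_1,t_2)$ is positive when both are positive, and negative otherwise.
3. If $t_1$ is positive, then so is $e(t_1,t_2)$.

Take states $o,v,z,b_1,\dots,b_n$ and the initial state $\delta_o$. The action *new* sends $o$ to $u(\delta_o,\delta_v)$ and $v$ to $\delta_z$. The action $add_i$ sends $v$ to $e(\delta_{b_i},\delta_v)$. Each action fixes all other states.

Let $\mathcal F$ be a non-empty family of $\lfloor n/2\rfloor$-element subsets of $\{b_1,\dots,b_n\}$. Perform *new*. Then, for each $X\in\mathcal F$, perform $add_i$ for all $b_i\in X$, followed by *new*. The result is built by nested ties from $\delta_o$, $\delta_v$, and one chain $e(\delta_{b_i},e(\delta_{b_j},\dots,\delta_z))$ for each $X\in\mathcal F$.

For $Y\subseteq\{b_1,\dots,b_n\}$, consider the query with $\phi=Y$ and $\alpha=Y\cup\{z\}$. By the three rules, the result is positive just in case $Y$ meets every member of $\mathcal F$. Taking $Y$ to be the complement of a $\lfloor n/2\rfloor$-element set $X$ therefore reveals whether $X\in\mathcal F$. So distinct families require distinct memory states. $\square$

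By contrast, regression through a stored history keeps only two sets of states at each step.

## 6. Comparison with Related Work

### 6.1 Probabilistic and Weighted Automata

The emptiness problem for probabilistic automata is undecidable (Paz, 1971), and Madani, Hanks and Condon (2003) develop the consequences for probabilistic planning. Krob (1994) proves that comparing min-plus automata is undecidable, which is the corresponding fact for ranks. The closest technical precedents for our proof are the counter machine reductions of Almagor et al. (2022) for min-plus automata and of Daviaud et al. (2021) for linearly ambiguous probabilistic automata. We take from them the idea of letting each run check one condition on a proposed computation.

Each of these results concerns one given arithmetic, and uses an exact rule for combining runs. Theorem 1 quantifies over representations, and no such rule is available. Propositions 1 and 2 recover an approximate arithmetic from the postulates, and Proposition 3 supplies a reduction that tolerates the resulting error.

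### 6.2 Generalized Update

Boutilier (1995) and Hunter and Delgrande (2006) use ranks to weigh abnormal events against mistaken beliefs. Friedman and Halpern (1996) allow partially ordered plausibility values under a qualitative Markov assumption. The semiring example in §4.3 shows that passing to a partial order does not restore decidability, as long as Irrelevance holds and one possible state can be strictly more plausible than another.

Friedman and Halpern also point out that update in the sense of Katsuno and Mendelzon (1991) corresponds to deferring abnormalities for as long as possible. Equation (4) expresses the same preference, and we do not claim that preference as new. Likewise, Danilov and Koshevoy (2005) study unions and direct images of path-independent choice functions, which are special cases of the update in Definition 5. Our contribution is to derive this way of updating from decidability.

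### 6.3 Priority to Recent Information

Action-priority update (Baltag & Smets, 2008) lets the plausibility of the latest event override the previous ordering of states. The recency convention of Hunter and Delgrande treats unreliable observations in a similar spirit. These operations act on an ordering as a whole. They are not defined by assigning an epistemic state to each state of the world, so formalisms that describe all fallible actions in this manner fall outside our framework. On the other hand, adding such operations to an undecidable calculus leaves its undecidable domain in place.

## 7. Discussion

Prior revision was proposed as a way to respect an infallible action history. We have shown that it remains significant when actions can fail. Among Markovian belief calculi that ignore irrelevant evidence, it is necessary for decidable planning. When Progression holds, it is also sufficient.

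This is not an argument that prior revision is always reasonable. The agent that blames a hundred consecutive dips is behaving poorly. Our results say that a calculus which does better, while satisfying Irrelevance, must contain an undecidable planning problem. The undecidability concerns the search over unbounded action sequences. Beliefs after one given sequence may still be easy to compute, as they are for ranks.

Two directions remain open. One is to characterize the decidable calculi without assuming Progression, where Theorem 1 gives only a necessary condition. The other is to find restrictions on domains that restore decidability for a wide class of calculi at once. Our reduction uses runs with unboundedly many forks, so a bound on the number of forks is the natural place to begin.

## References

Aizerman, M., & Malishevski, A. (1981). General theory of best variants choice: Some aspects. *IEEE Transactions on Automatic Control*, *26*(5), 1030–1040.

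Alchourrón, C., Gärdenfors, P., & Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, *50*(2), 510–530.

Almagor, S., Boker, U., & Kupferman, O. (2022). What's decidable about weighted automata? *Information and Computation*, *282*, 104651.

Baltag, A., & Smets, S. (2008). A qualitative theory of dynamic interactive belief revision. In *Logic and the Foundations of Game and Decision Theory (LOFT 7)*. Amsterdam University Press.

Boutilier, C. (1995). Generalized update: Belief change in dynamic settings. In *Proceedings of IJCAI 1995*, pp. 1550–1556.

Danilov, V., & Koshevoy, G. (2005). Mathematics of Plott choice functions. *Mathematical Social Sciences*, *49*(3), 245–272.

Daviaud, L., Jurdziński, M., Lazić, R., Mazowiecki, F., Pérez, G., & Worrell, J. (2021). When are emptiness and containment decidable for probabilistic automata? *Journal of Computer and System Sciences*, *119*, 78–96.

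Friedman, N., & Halpern, J. (1996). A qualitative Markov assumption and its implications for belief change. In *Proceedings of UAI 1996*, pp. 263–273.

Hunter, A., & Delgrande, J. (2006). Belief change in the context of fallible actions and observations. In *Proceedings of AAAI 2006*.

Hunter, A., & Delgrande, J. (2011). Iterated belief change due to actions and observations. *Journal of Artificial Intelligence Research*, *40*, 269–304. arXiv:1401.3867.

Katsuno, H., & Mendelzon, A. (1991). On the difference between updating a knowledge base and revising it. In *Proceedings of KR 1991*, pp. 387–394.

Kozen, D. (1977). Lower bounds for natural proof systems. In *Proceedings of FOCS 1977*, pp. 254–266.

Krob, D. (1994). The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation*, *4*(3), 405–425.

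Madani, O., Hanks, S., & Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, *147*(1–2), 5–34.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Moggi, E. (1991). Notions of computation and monads. *Information and Computation*, *93*(1), 55–92.

Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.

Spohn, W. (1988). Ordinal conditional functions: A dynamic theory of epistemic states. In Harper, W., & Skyrms, B. (Eds.), *Causation in Decision, Belief Change, and Statistics*, Vol. 2, pp. 105–134. Kluwer.
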